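# The Price of Dropping the Prior in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a Bayesian regret guarantee for a contextual bandit problem implies a frequentist one. Without contexts it does, by the minimax theorem. With adversarial contexts, Neu, Papini and Schwartz (2024) showed that guarantees proved through the information ratio also carry over. We show that general Bayesian guarantees do not. With only polynomially many models, the Bayesian regret can be constant under every prior while the minimax regret is of order $\sqrt T$, or of order $\sqrt T$ while the minimax regret is of order $T^{3/4}$. We determine the exchange rate up to logarithms: Bayesian regret $f(n)$ at each horizon $n\le T$ guarantees frequentist regret $\max_n f(n)\sqrt{T/n}$ and nothing better, and optimistic information-directed sampling attains this rate. The main tool is a lower bound on expected regret in terms of the averaged decision-estimation coefficient, valid for every class of bandit models.

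**Keywords:** contextual bandits, Bayesian regret, information-directed sampling, decision-estimation coefficient, lower bounds.

## 1 Introduction

We consider the relation between Bayesian and frequentist regret in contextual bandits with adversarial contexts. Neu, Papini and Schwartz (2024) connected the two through optimistic information-directed sampling (OIDS). Their method turns a bound on the information ratio of Russo and Van Roy (2018), or on the averaged decision-estimation coefficient (ADEC), into a guarantee that needs no prior. Its input is thus a particular kind of *proof* of a Bayesian bound. We ask whether the Bayesian bound itself would be enough.

Without contexts, the minimax theorem says that it would: the worst-prior Bayesian regret equals the minimax regret (see, e.g., Lattimore and Szepesvári, 2019). With contexts, there is an obstacle. The usual posterior, as used by Neu et al. (2022), is correct when the contexts reveal nothing about the true parameter beyond what the history already does. A frequentist bound must also hold when the contexts are chosen to suit the parameter. Zhang (2022) showed that one algorithm, Thompson sampling, can have good Bayesian and poor frequentist regret. We are not aware of an earlier separation between the *optimal* regrets.

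Our main contribution is to show that such a separation exists and to determine its worst-case size. A Bayesian bound of order $\sqrt n$ that holds at all horizons $n$ always transfers, up to logarithms. Faster rates need not transfer, and neither need a bound known only at the final horizon.

The proof also addresses a question of Neu, Papini and Schwartz, who conjectured that the ADEC gives a low-probability lower bound on the regret. The known lower bounds for stochastic environments use a localized DEC (Foster et al., 2021) or the constrained DEC (Foster, Golowich and Han, 2023; Chen et al., 2024; Chen and Rakhlin, 2025). These can be polynomially smaller than the ADEC, and they lack the factor $\log N$ of the upper bounds, where $N$ is the number of parameters. Converses for the information ratio are known when the model may change in every round (Lattimore, 2022; Foster et al., 2022). We show that *every* class of bandit models supports a realizable contextual problem on which the ADEC bound is tight in expectation. This includes its dependence on $\log N$, and the gap is only a factor logarithmic in the horizon.

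**Notation.** We write $H^2(P,P')=1-\int\sqrt{\mathrm dP\,\mathrm dP'}$ for the squared Hellinger distance and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive universal constants.

## 2 Preliminaries

There are $K\ge2$ actions and $T\ge2$ rounds. A *model* $M$ assigns to each action $a$ the law $M(a)$ of an observation, which consists of a loss in $[0,1]$ and possibly some side information. We speak of *bandit feedback* when there is no side information. The mean loss is $\ell_M(a)$, the optimal loss is $\ell^*_M=\min_a\ell_M(a)$, and the instantaneous regret is $r_M(a)=\ell_M(a)-\ell_M^*$.

A *contextual problem* has a set $\Theta$ of $N$ parameters and a model $M_{\theta,x}$ for each parameter $\theta$ and context $x$. It is a problem *over* a class $\mathcal M$ if all these models belong to $\mathcal M$. With true parameter $\theta_0$, each round $t$ goes as follows:

- the adversary draws a context $X_t$ from a distribution that depends on the history,
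- the learner sees $X_t$ and selects an action $A_t$, possibly at random,
- the learner receives an observation $O_t\sim M_{\theta_0,X_t}(A_t)$.

The regret is $R_T(\theta_0)=\mathbb E\sum_{t\le T}r_{M_{\theta_0,X_t}}(A_t)$. We compare the optimal *Bayesian* and *frequentist* regrets
$$
B_T=\sup_{Q\in\Delta_\Theta}\ \inf_{\text{learner}}\ \sup_{\text{adversary}}\mathbb E_{\theta_0\sim Q}\,R_T(\theta_0),
\qquad
F_T=\inf_{\text{learner}}\ \max_{\theta_0}\ \sup_{\text{adversary}}R_T(\theta_0).
$$
Both adversaries are adaptive, but only the second may depend on $\theta_0$. Clearly $B_T\le F_T$.

We write $B_n(\mathcal M)$ for the Bayesian regret of the $n$-round bandit problem with one fixed unknown model in $\mathcal M$ and no contexts. All priors on $\mathcal M$ are finitely supported.

## 3 The averaged DEC and optimistic information-directed sampling

For a prior $Q$ on $\mathcal M$, let $\bar p(a)=\mathbb E_{M\sim Q}M(a)$. The surrogate regret and the surrogate information gain are
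$$
\bar r(a)=\mathbb E_{M\sim Q}\,r_M(a),\qquad \overline{\mathrm{IG}}(a)=\mathbb E_{M\sim Q}\,H^2(M(a),\bar p(a)),
$$
and the ADEC of action $a$ is $\bar r(a)-\mu\overline{\mathrm{IG}}(a)$. We define
$$
D_\mu(\mathcal M)=\sup_Q\min_a\big\{\bar r(a)-\mu\overline{\mathrm{IG}}(a)\big\},
\qquad
\Psi_T(m)=\inf_{\mu>0}\big\{TD_\mu(\mathcal M)+\mu m\big\}.
$$
The quantity $D_\mu$ lies in $[0,1]$ and is nonincreasing in $\mu$.

We use the regularized version of OIDS, with the posterior tilted by the regret as in Schwartz, Flynn and Neu (2025). Let $p_t(\cdot|\theta,a)$ and $r_t(\theta,a)$ be the observation density and the regret under $M_{\theta,X_t}$. Starting from the uniform distribution $Q_1^+$, the algorithm plays an action minimizing the ADEC under $Q_t^+$ and updates
$$
Q_{t+1}^+(\theta)\propto Q_t^+(\theta)\sqrt{p_t(O_t|\theta,A_t)}\Big(1+\frac{r_t(\theta,A_t)}{4\mu}\Big).
$$
The following is a variant of Theorem 1 of Neu, Papini and Schwartz. We prove it in Appendix B.1 for completeness.

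**Lemma 1.** *Let $\mathcal M_x=\{M_{\theta,x}:\theta\in\Theta\}$. For $\mu\ge1/4$, OIDS satisfies $R_T(\theta_0)\le 2T\sup_xD_\mu(\mathcal M_x)+8\mu\log N$. In particular, every problem over $\mathcal M$ has*
$$
F_T\le 8\Psi_T(\log N)+2\log N .
$$

## 4 Main results

### 4.1 Separating the two regrets

Our first result turns any class of models into a contextual problem whose Bayesian regret is that of the class, while its frequentist regret is as large as the ADEC bound.

**Theorem 1.** *For every class $\mathcal M$ and every $T$, there is a contextual problem, with an enlarged action set and $N\le(T\log 2K)^C$ parameters, such that*
$$
B_n\le B_n(\mathcal M)+2\quad\text{for all }n\le T,
\qquad\text{and}\qquad
F_T\ge\frac{\Psi_T(1)}{2880}-1 .
$$

The proof is in Section 5.2. Appendix A.1 gives a small example of the mechanism, with $O(T)$ actions and oblivious contexts.

### 4.2 The exchange rate

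The next result limits the size of any separation.

**Theorem 2.** *For a contextual problem with $N\ge2$, let $\beta=\max\{1,\max_{n\le T}B_n/\sqrt n\}$. Then OIDS with a suitable $\mu$ guarantees*
$$
F_T\le C\beta\sqrt{T\log T\,\log N}.
$$

A bound of this type can also be assembled from the constrained-DEC lower bound and the multiscale comparison of constrained and offset DECs in Chen et al. (2024). We give a direct Bayesian proof in Section 5.3. What is new is that the bound is optimal.

**Corollary 1.** *Let $f$ be nondecreasing, with $f(1)=1$ and $f(n)/n$ nonincreasing, and set*
$$
\Phi=\max_{n\le T}f(n)\sqrt{T/n}.
$$
*For a large enough universal constant $C_0$, consider the problems with $N\le T^{C_0}$ and $B_n\le 3f(n)$ for all $n\le T$. All of them have $F_T\le C\,\Phi\log T$. One of them, with deterministic losses and bandit feedback, has $F_T\ge c\,\Phi-1$.*

The upper bound is Theorem 2, and the lower bound is derived from Theorem 1 in Appendix A.2. The table gives the main cases, up to logarithmic factors.

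| Bayesian guarantee for every prior | Best implied frequentist guarantee |
|---|---|
| $B_T=O(1)$ | $\sqrt T$ |
| $B_T=O(\sqrt T)$ | $T^{3/4}$ |
| $B_T=O(\rho)$, with $1\le\rho\le T$ | $\sqrt{\rho T}$ |
| $B_n=O(n^\alpha)$ for all $n\le T$, with $\alpha\in[0,1]$ | $T^{\max\{\alpha,1/2\}}$ |

The first three rows follow by taking $f(n)=\min\{n,\rho\}$.

### 4.3 The ADEC as a lower bound

Our last result shows that Lemma 1 is nearly tight for every class, without added actions or observations.

**Theorem 3.** *For every class $\mathcal M$ and all integers $1\le m\le T$, there is a problem over $\mathcal M$ with $\log N\le Cm\log(T\log 2K)$ and*
$$
F_T\ge B_T\ge\frac{\Psi_T(m)}{2880}-m .
$$

Since $\Psi_T(sm)\le s\Psi_T(m)$ for $s\ge1$, this matches Lemma 1 up to a factor $O(\log(T\log 2K))$ and an additive $O(\log N)$. No localization, convexity or growth condition is needed. The proof is in Section 5.1.

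## 5 Analysis

All three proofs compare the real interaction with a reference interaction in which the observations come from $\bar p$. The tool for this is a form of the subadditivity of the Hellinger distance (Jayram, 2009; Foster et al., 2024), proved in Appendix B.2.

**Lemma 2.** *Let $\mathbb P$ and $\bar{\mathbb P}$ be two laws of an interaction, possibly with hidden variables. Suppose they differ only in the conditional law of each $O_t$ given everything that precedes it, which is $p_t$ under $\mathbb P$ and $\bar p_t$ under $\bar{\mathbb P}$. Let $\tau$ be a bounded stopping time and $J=\sum_{t\le\tau}H^2(p_t,\bar p_t)$. Then every event $E$ determined by time $\tau$ satisfies*
$$
\bar{\mathbb P}(E)\le2\,\mathbb P(E)+4\,\bar{\mathbb E}J .
$$

The difficulty in using the ADEC as a lower bound is that $\bar r$ may come from a few unlikely models with large regret. A model drawn from $Q$ then usually causes no harm. We instead activate a model only for as long as it needs to inflict a fixed amount of regret. Harmful models get short blocks of time and thus many places to hide, which compensates for their small probability.

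Hiding an alternative in one of many blocks is familiar from apple tasting (Helmbold, Littlestone and Long, 2000) and switching bandits (Garivier and Moulines, 2011). The new element is that each model has its own clock, driven by the learner's actions.

**The hidden-block game.** Fix models $M_1,\dots,M_d$, whose indices we call *slots*, and a threshold $\kappa\ge1$.

- Each slot $i$ divides time into consecutive blocks. A block ends with the first round in which the sum of $r_{M_i}(A_t)$ over the block reaches $\kappa$.
- The blocks of all slots are numbered in order of their starting rounds, with ties broken by slot.
- Hidden variables $I\in[d]$ and $U\in[4d]$ are drawn independently and uniformly. While block $U$ is running, the model in force is that of its slot. In all other rounds it is $M_I$.

The numbers of the blocks running in round $t$ are determined by $A_1,\dots,A_{t-1}$. If block $U$ ends, the learner has suffered regret at least $\kappa$.

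**Lemma 3.** *Suppose that $V=\Psi_n(1)\ge360$, and let $\kappa=V/360$ and $d=\lceil32n^2\log 2K\rceil$. There are $M_1,\dots,M_d\in\mathcal M$ such that, for every learner, block $U$ ends within $n$ rounds with probability at least $1/4$.*

*Proof.* Let $\mu=V/2$. The definition of $V$ gives $D_\mu\ge V/(2n)$, so there is a prior $Q$ under which every action has ADEC at least $3V/(8n)$. Let $\bar p$ be its mixture.

Draw $M_1,\dots,M_d$ independently from $Q$. Write $r_i=r_{M_i}$ and $h_i(a)=H^2(M_i(a),\bar p(a))$, and let $\hat r$ and $\hat h$ be their averages over $i$. Each $r_i(a)-\mu h_i(a)$ lies in an interval of length $1+\mu\le V$. By Hoeffding's inequality, the average falls more than $V/(8n)$ below its mean with probability at most $e^{-d/(32n^2)}\le1/(2K)$. We can therefore fix a sample with $\hat r(a)-\mu\hat h(a)\ge V/(4n)$ for all $a$. In particular,
$$
\hat r(a)\ge\frac V{4n}\qquad\text{and}\qquad\hat h(a)\le\frac{2\hat r(a)}V. \tag{1}
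$$

Let $\tau$ be the first round with $\sum_{t\le\tau}\hat r(A_t)\ge8\kappa$. By (1) we have $\tau\le n$, and this sum is at most $8\kappa+1\le9\kappa$. Let $E$ be the event that block $U$ ends by round $\tau$. Let $\bar{\mathbb P}$ be the law under which $O_t\sim\bar p(A_t)$. Under this law, the actions are independent of $(I,U)$.

We first bound $\bar{\mathbb P}(E)$ from below. If slot $i$ completes $k_i$ blocks by round $\tau$, then
$$
\sum_{t\le\tau}r_i(A_t)\le k_i(\kappa+1)+\kappa\le(2k_i+1)\kappa .
$$
Averaging over $i$ gives $\sum_ik_i\ge3d$. Hence at least $4d$ blocks start by round $\tau+1$, and exactly $d$ of these are not completed by round $\tau$. At least $3d$ of the first $4d$ blocks are thus completed, and $\bar{\mathbb P}(E)\ge3/4$.

We next bound the information. Under $\bar{\mathbb P}$ and given the actions, the block of slot $i$ running in round $t$ is block $U$ with probability at most $1/(4d)$. Adding the contribution of $M_I$ and using (1),
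$$
\bar{\mathbb E}J\le\frac54\,\bar{\mathbb E}\sum_{t\le\tau}\hat h(A_t)\le\frac54\cdot\frac2V\cdot9\kappa=\frac1{16}.
$$
Lemma 2 now gives $3/4\le2\mathbb P(E)+1/4$. ∎

### 5.1 The proof of Theorem 3

Let $n=\lfloor T/m\rfloor$ and $V=\Psi_n(1)$. Since $mn\ge T/2$, we have $mV\ge\Psi_T(m)/2$. The claim is vacuous if $V<360$, so we may take the models of Lemma 3.

Let $\Theta=([d]\times[4d])^m$, with the uniform prior. The contexts are the maps $x:\Theta\to\{M_1,\dots,M_d\}$, and $M_{\theta,x}=x(\theta)$. The adversary runs $m$ hidden-block games of $n$ rounds each, where game $j$ uses the $j$-th coordinate of $\theta$ as $(I,U)$. In each round it presents the map that sends every $\theta$ to the model that would be in force under $\theta$. This map depends only on the past actions, so the adversary does not depend on $\theta_0$.

The $j$-th coordinate of $\theta_0$ is independent of the history before game $j$. By Lemma 3, each game contributes expected regret at least $\kappa/4=V/1440$. Hence $B_T\ge\Psi_T(m)/2880$. Finally, $\log N=m\log(4d^2)$. ∎

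### 5.2 The proof of Theorem 1

We label the blocks with keys and let the learner test keys for free, except those currently on display. A prior tells the learner which keys to test. Without one, the learner discovers which key matters only when it is displayed and can no longer be tested.

**Construction.** We may assume $V=\Psi_T(1)\ge360$, since otherwise a problem with one parameter suffices. Take the models of Lemma 3 with $n=T$. Let $w=d^3T^2$, and let $q$ be a prime between $8T(w+d)$ and $16T(w+d)$.

- A parameter is $\theta=(I,y,z)\in[d]\times\mathbb F_q^2$. It assigns the *secret* $s_i=y+iz$ to slot $i$.
- A context is a vector of keys $x\in\mathbb F_q^d$. Slot $i$ is *live* if $x_i=s_i$. The model in force is that of the first live slot, or $M_I$ if no slot is live.
- An action is a pair $(a,S)$, where $a$ is an original action and $S\subseteq[d]\times\mathbb F_q$ has at most $w$ elements. It yields the loss and observation of $a$ under the model in force.
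- A *hit* occurs if $(i,s_i)\in S$ for some slot $i$ that is not live. A hit reveals $\theta$.

The number of parameters is $N=dq^2\le(T\log2K)^C$.

**The Bayesian upper bound.** Fix a prior $Q$ and a horizon $n\le T$, and let
$$
S=\big\{(i,k):Q(s_i=k)\ge(dT)^{-2}\big\},
$$
so that $|S|\le w$. Let $j(\theta_0)$ be the index of the model in force in round 1. Since $X_1$ is independent of $\theta_0$, the learner can compute the law of $j(\theta_0)$ given $X_1$. It runs a Bayes-optimal bandit algorithm for that law, ignores later contexts, and submits $S$ in every round. After a hit, it plays optimally.

For each $j\in[d]$, generate a *dry run* of $n$ rounds, starting from $X_1$, in which learner and adversary see observations from $M_j$ and no hits. The dry runs are independent of $\theta_0$. Let $\mathcal B$ be the event that, in some dry run, some slot $i$ is live while $(i,s_i)\notin S$. A union bound over runs, rounds and slots gives
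$$
\mathbb P(\mathcal B)\le d^2n\,(dT)^{-2}\le1/T .
$$

Let $\sigma$ be the first round of the real interaction in which a hit occurs or the set of live slots differs from that of round 1. We couple the real interaction with dry run $j(\theta_0)$ so that they agree up to and including the context and action of round $\sigma$.

Outside $\mathcal B$, round $\sigma$ contains a hit whenever $\sigma\le n$. Indeed, otherwise $\sigma>1$ and some slot $i$ is live in exactly one of the rounds $1$ and $\sigma$. Then $(i,s_i)\in S$, so the other of these rounds contains a hit, which is a contradiction.

The real regret is therefore at most the regret of dry run $j(\theta_0)$, plus $1$ for round $\sigma$, plus $T\,\mathbb I_{\mathcal B}$. Taking expectations gives $B_n\le B_n(\mathcal M)+2$.

**The frequentist lower bound.** Fix a learner, and draw $\theta_0$ and $U\in[4d]$ independently and uniformly. The adversary maintains the blocks of the hidden-block game. When a block starts, the adversary gives its slot a fresh uniform key, which stays on display until the block ends. The one exception is block $U$, which receives the secret of its slot.

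Consider an *ideal* interaction with this adversary, in which hits are suppressed and the observations follow the hidden-block game. There, each new key is uniform and independent of $(I,U)$ and of the history. The learner could simulate the contexts by itself, so Lemma 3 applies: block $U$ ends with probability at least $1/4$.

The real and ideal interactions can be coupled to agree until a hit occurs or a slot that is not running block $U$ is live. Consider any round of the ideal interaction up to the end of block $U$. Condition on $(I,U)$ and on the history, including the current context and action. There are two cases:

- If block $U$ has not started, every secret is uniform.
- If block $U$ is running in slot $i$, the history depends on $(y,z)$ only through $s_i$. Every other secret is then uniform, by pairwise independence. Slot $i$ is live and cannot cause a hit.

In either case, the coupling fails in this round with probability at most $(w+d)/q\le1/(8T)$.

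With probability at least $1/4-1/8$, the learner thus suffers regret at least $\kappa$ in the real interaction. Averaging over $\theta_0$ shows that $F_T\ge\kappa/8=V/2880$. ∎

### 5.3 The proof of Theorem 2

The adversary may repeat a single context, so $B_n(\mathcal M_x)\le B_n\le\beta\sqrt n$ for all $x$ and all $n\le T$. The following lemma turns this into a bound on the ADEC.

**Lemma 4.** *If $\beta\ge1$ and $B_n(\mathcal M)\le\beta\sqrt n$ for all $n\le T$, then for all $\mu>0$,*
$$
D_\mu(\mathcal M)\le\max\Big\{\frac{16\beta}{\sqrt T},\ \frac{2600\,\beta^2\log T}{\mu}\Big\}.
$$

*Proof.* It suffices to consider a prior $Q$ under which every action has positive ADEC, so that $\overline{\mathrm{IG}}(a)\le\bar r(a)/\mu$ for all $a$. Let $\bar\ell=\mathbb E_Q\ell_M$ and define
$$
\gamma(a)=\bar\ell(a)-\min_{a'}\bar\ell(a'),\qquad g(M)=\min_{a'}\bar\ell(a')-\ell^*_M,\qquad G=\mathbb E_Q\,g(M).
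$$
Then $\bar r(a)=\gamma(a)+G$. The smallest ADEC is at most $G$, so we only need to bound $G$. We may assume $G\ge16\beta/\sqrt T$.

We bound the tail $\nu(u)=Q(g\ge u)$ for $u\in[G/2,1]$. Suppose $\nu(u)>0$, and let $n=\lceil64\beta^2/u^2\rceil$, which is at most $\min\{T,65\beta^2/u^2\}$. Draw $M$ from $Q(\cdot\,|\,g\ge u)$ and run a Bayes-optimal learner for this prior and horizon $n$. Let $\tau$ be the first round with $\sum_{t\le\tau}\gamma(A_t)\ge nu$, or $n$ if there is none. Since $G\le2u$ and $nu\ge1$,
$$
\sum_{t\le\tau}\bar r(A_t)\le nu+1+nG\le4nu .
$$

Let $J=\sum_{t\le\tau}H^2(M(A_t),\bar p(A_t))$. Under the law $\bar{\mathbb P}$ with observations from $\bar p$, the actions are independent of $M$. Hence
$$
\bar{\mathbb E}J\le\frac1{\nu(u)}\,\bar{\mathbb E}\sum_{t\le\tau}\overline{\mathrm{IG}}(A_t)\le\frac{4nu}{\mu\,\nu(u)}. \tag{2}
$$

On the other hand, $r_M(a)=\gamma(a)+g(M)+\ell_M(a)-\bar\ell(a)$. The difference of means is at most the total variation distance, so $|\ell_M(a)-\bar\ell(a)|\le\sqrt{2H^2(M(a),\bar p(a))}$. By the definition of $\tau$ and Cauchy–Schwarz,
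$$
\sum_{t\le\tau}r_M(A_t)\ge nu-\sqrt{2nJ}.
$$

Let $E$ be the event that the left-hand side is at least $nu/2$. Since $u\sqrt n\ge8\beta$, this event contains $\{J\le1\}$, and so $\bar{\mathbb P}(E)\ge1-\bar{\mathbb E}J$. Under the real law, Markov's inequality gives $\mathbb P(E)\le2\beta\sqrt n/(nu)\le1/4$. Lemma 2 then yields $\bar{\mathbb E}J\ge1/10$. Together with (2),
$$
\nu(u)\le\frac{40nu}\mu\le\frac{2600\,\beta^2}{\mu u}.
$$

Integrating the tail and using $2/G\le\sqrt T$, we obtain
$$
G\le\frac G2+\int_{G/2}^1\nu(u)\,\mathrm du\le\frac G2+\frac{1300\,\beta^2\log T}{\mu},
$$
which proves the lemma. ∎

Theorem 2 follows from Lemmas 1 and 4 with $\mu=\beta\sqrt{T\log T/\log N}$. If this value is below $1/4$, the claimed bound exceeds $T$ and is trivial. ∎

## 6 Discussion

We have shown that, with adversarial contexts, a bound on the ADEC is a strictly stronger statement than a Bayesian regret bound. We close with some consequences and limitations.

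**Where duality fails.** The minimax theorem calls for a joint prior on the parameter and the adversary's strategy, whereas $B_T$ only covers independent pairs. The separation is caused by this correlation and does not need adaptivity. In Appendix A.1, the frequentist lower bound uses oblivious contexts, while the Bayesian upper bound allows adaptive ones.

**A converse for the information ratio.** Let $\Gamma=\sup_Q\min_\pi\bar r(\pi)^2/\overline{\mathrm{IG}}(\pi)$, where $\pi$ ranges over distributions on actions. The ratio equals $\sup_\mu4\mu(\bar r(\pi)-\mu\overline{\mathrm{IG}}(\pi))$, so Sion's theorem gives $\Gamma=\sup_\mu4\mu D_\mu$.

Suppose $16\le\Gamma<\infty$. Pick $\mu$ with $8\mu D_\mu\ge\Gamma$ and let $T=m\lceil\mu/D_\mu\rceil$. Monotonicity of $D_\mu$ gives $\Psi_T(m)\ge m\mu\ge\sqrt{\Gamma Tm}/4$, and Theorem 3 gives $B_T\ge c\sqrt{\Gamma Tm}-m$. Thus, for any class whose information ratio exceeds a universal constant, the usual $\sqrt{\Gamma T\log N}$ bound is nearly attained at some horizon.

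**The logarithm in Theorem 3.** This factor cannot be removed. Take the $K$ deterministic models in which one action has loss $0$ and the others have loss $1$. The uniform prior shows that $D_\mu\ge1/4$ for $\mu\le K/8$, so $\Psi_T(\log N)\ge\min\{T/4,\,K\log N/8\}$.

However, Filmus et al. (2024) prove an $O(K\log N/\log K)$ expected mistake bound for bandit classification against an adaptive adversary, given $N\ge K$ experts of which one is perfect. For $T=K^2$ and $\log N\le K$, the two bounds differ by a factor of order $\log T$. We do not know whether the logarithm in Corollary 1 is needed.

**Scope of the lower bounds.** Theorem 3 concerns the hardest problem over a given class. It cannot hold for every problem, as the class of Appendix A.2 with a single context shows. Gaps of this kind for the offset DEC were observed by Foster, Golowich and Han (2023). Our separations also use many actions: $O(T)$ in Appendix A.1, and exponentially many in Theorem 1. The largest possible separation with a fixed number of actions remains open.

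## Appendix A: Examples

### A.1 Free probes

Let $T=k^2$ with $k$ even, and let the parameter set and the context set both be $[N]$, with $N=5T$. The losses in context $x$ are deterministic:

- action $0$ has loss $0$ if $\theta=x$, and loss $1$ otherwise;
- action $j\in[N]$, called a *probe*, has loss $1$ if $\theta=j\ne x$, and loss $1/2$ otherwise.

Thus action $0$ tests whether $\theta_0=x$, at a cost of $1/2$ if the answer is no. A probe $j\neq x$ tests whether $\theta_0=j$.

**Proposition 1.** *This problem has $B_T\le2+\frac12\log_2T$ and $F_T\ge\sqrt T/16$. The lower bound holds for oblivious contexts.*

*Proof.* For the upper bound, relabel the parameters so that $Q(1)\ge Q(2)\ge\cdots$. Split time into epochs $[2^e,2^{e+1})$. The learner plays action $0$ the first time in each epoch that $X_t$ is the smallest untested parameter. In all other rounds, it probes the smallest untested parameter other than $X_t$. After a positive test, it plays optimally.

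Until a positive test, the interaction agrees with the run in which all tests are negative, and that run is independent of $\theta_0$. By induction, the set tested before round $t$ in that run is $[t]$ with one element removed. If action $0$ is played in round $s$, the tested set becomes $[s]$.

Suppose the learner probes in round $t$ while $X_t$ is untested. Then either $X_t>t$, or action $0$ was played earlier in the epoch, in some round $s>t/2$. In both cases $X_t>t/2$. The rounds in which the learner probes while $X_t=\theta_0$ therefore cost at most $\frac12\sum_tQ(\lceil t/2\rceil)\le1$ in expectation. Action $0$ costs at most $\frac12(1+\log_2T)$ in total, and a positive probe costs $\frac12$. No other round has regret.

For the lower bound, draw distinct $z_1,\dots,z_k$ uniformly and present each for a block of $k$ rounds. Let $\theta_0=z_U$, with $U$ uniform in $[k]$. Consider the run with negative tests, which is independent of $U$. Call block $j$ *exceptional* if $z_j$ is probed before the block starts, or if it is one of the first $k/2$ blocks in which action $0$ is played.

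For each $j$, the first condition has probability at most $T/(N-k)\le1/4$. So block $U$ is exceptional with probability at most $3/4$. If it is not exceptional, the real interaction agrees with this run until the block starts. The learner then either spends the whole block probing, at cost $k/2$, or has already played action $0$ in $k/2$ earlier blocks, at cost $k/4$. The expected regret is at least $k/16$. ∎

### A.2 One good arm, or none: the lower bound of Corollary 1

Let $k\le T$ attain the maximum in the definition of $\Phi$, and let $\Delta=f(k)/(4k)\le1/4$. Consider the deterministic models $\mathcal M=\{M^0,\dots,M^k\}$ on the actions $\{0,\dots,k\}$. Action $0$ always has loss $1/2$. Action $a\ge1$ has loss $1/2-\Delta$ under $M^a$, and loss $1/2+\Delta$ under every other model.

Trying the actions $1,\dots,k$ in turn identifies the model. By the two monotonicity assumptions on $f$,
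$$
B_n(\mathcal M)\le2\Delta\min\{n,k\}\le f(n).
$$

To bound the ADEC from below, put mass $1-\varepsilon$ on $M^0$ and mass $v=\varepsilon/k$ on each other model, where $\varepsilon=\min\{1/4,\ \Delta k/(8\mu)\}$. Action $0$ has ADEC $\varepsilon\Delta$. Every other action has $\bar r(a)\ge3\Delta/4$ and
$$
\overline{\mathrm{IG}}(a)=v(1-\sqrt v)+(1-v)\big(1-\sqrt{1-v}\big)\le2v,
$$
so its ADEC is at least $\Delta/2$. Therefore $D_\mu\ge\min\{\Delta/4,\ \Delta^2k/(8\mu)\}$, and
$$
\Psi_T(1)\ge\min\big\{T\Delta/4,\ \Delta\sqrt{kT/2}\big\}\ge\frac{\Delta\sqrt{kT}}4=\frac\Phi{16}.
$$
Theorem 1 now gives a problem with $N\le T^{C_0}$, $B_n\le f(n)+2\le3f(n)$ and $F_T\ge c\Phi-1$.

To obtain bandit feedback, let a hit produce a loss in $(3/4,1]$ whose value encodes $\theta$. The optimal losses do not change, since $S=\emptyset$ never causes a hit. The Bayesian bound already charges regret $1$ to the round of the hit, and the frequentist bound only counts regret incurred before any hit. Both bounds therefore remain valid. ∎

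## Appendix B: Technical proofs

### B.1 The proof of Lemma 1

Let $\lambda=1/(4\mu)\le1$ and $D=\sup_xD_\mu(\mathcal M_x)$, and define
$$
Z_t=\frac1N\sum_\theta\prod_{s\le t}\sqrt{\frac{p_s(O_s|\theta,A_s)}{p_s(O_s|\theta_0,A_s)}}\,\big(1+\lambda r_s(\theta,A_s)\big).
$$
Write $h_t(\theta)=H^2(M_{\theta,X_t}(A_t),M_{\theta_0,X_t}(A_t))$. The triangle inequality for $H$ and the convexity of $H^2$ give $\overline{\mathrm{IG}}(A_t)\le4\,\mathbb E_{Q_t^+}h_t$ (Lemma 2 of Neu, Papini and Schwartz). Given the history, $X_t$ and $A_t$, the expectation of $Z_t/Z_{t-1}$ is thus
$$
\mathbb E_{\theta\sim Q_t^+}\big[(1-h_t(\theta))(1+\lambda r_t(\theta,A_t))\big]\le1+\lambda\bar r(A_t)-\tfrac14\overline{\mathrm{IG}}(A_t)\le1+\lambda D .
$$
By Jensen's inequality, $\mathbb E\log Z_T\le\lambda TD$. Keeping only the term $\theta=\theta_0$ and using $\log(1+x)\ge x/2$ on $[0,1]$ gives
$$
\log Z_T\ge\frac\lambda2\sum_{t\le T}r_t(\theta_0,A_t)-\log N .
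$$
Together these prove the first claim. The second follows by replacing $\mu$ with $\mu+1/4$ and using the monotonicity of $D_\mu$. ∎

### B.2 The proof of Lemma 2

Let $Y_t=\sqrt{p_t(O_t)/\bar p_t(O_t)}$ and $h_t=H^2(p_t,\bar p_t)$. Under $\bar{\mathbb P}$ and given everything that precedes $O_t$, the variable $1-Y_t$ has mean $h_t$ and second moment at most $2h_t$.

Set $W_0=1$ and $W_t=\min\{1,W_{t-1}Y_t\}$. Writing $W=W_{t-1}$, we have $(1-W_t)^2\le\big((1-W)+W(1-Y_t)\big)^2$. The conditional expectation of the right-hand side is at most
$$
(1-W)^2+2W(1-W)h_t+2W^2h_t\le(1-W)^2+2h_t .
$$
Summing up to $\tau$ gives $\bar{\mathbb E}(1-W_\tau)^2\le2\,\bar{\mathbb E}J$.

Moreover, $W_\tau^2$ is at most the likelihood ratio $\prod_{t\le\tau}Y_t^2$, so $\bar{\mathbb E}[W_\tau^2\,\mathbb I_E]\le\mathbb P(E)$. The claim follows by multiplying $1\le2W_\tau^2+2(1-W_\tau)^2$ by $\mathbb I_E$ and taking expectations. ∎
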